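# Upper and Lower Bounds on Cross-Validation for Kernel PCA: Only Leave-One-Out Is Uniformly Consistent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel PCA (KPCA) is judged by its reconstruction error on new data. Existing empirical bounds compare this error with the training error, and in the worst case they are vacuous when the number $k$ of components is comparable to the sample size $m$. We prove that the leave-one-out estimate is accurate for every bounded kernel, every distribution and every $k$. Up to logarithms, its worst-case error is exactly $\min\{\sqrt{k/m},(km)^{-1/4}\}$, hence at most $m^{-1/3}$. This holds although KPCA is unstable. We construct kernels for which one observation changes the risk by a constant, and for which $K$-fold and leave-$p$-out cross-validation fail as soon as two points are held out. Leave-one-out survives because strong influence between observations runs essentially in one direction.

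## 1. Introduction

Principal Component Analysis projects data onto the $k$ leading eigenvectors of the sample covariance. Kernel PCA (Schölkopf et al., 1998) does the same in a reproducing kernel Hilbert space. Its performance is the mean squared distance from a new point to the fitted subspace. A user with $m$ observations would like to know this number without setting any of them aside.

Shawe-Taylor et al. (2005) showed that the training error is within about $\sqrt{k/m}$ of it. Blanchard et al. (2007) obtained localised rates. Rudi et al. (2013), Reiß and Wahl (2020) and Milbradt and Wahl (2020) gave bounds in terms of the unknown population spectrum. Martinez-Taboada and Ramdas (2026) gave an empirical excess risk bound proportional to $k$. Haddouche, Guedj and Shawe-Taylor (2020) sought computable guarantees with no direct dependence on $k$. They obtained them on a finite data space, at a price proportional to its cardinality.

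Some such price is unavoidable for bounds centred at the training error. If the data are uniform on very many orthonormal vectors and $k=m$, the training error is $0$ and the true error is nearly $1$. Cross-validation is the natural alternative, but its theory rests on algorithmic stability (Rogers and Wagner, 1978; Kearns and Ron, 1999; Bousquet and Elisseeff, 2002; Lei, 2025). Bartz (2016) studied cross-validated variances along sample eigenvectors, identified the instability of eigenvectors as the obstacle to guarantees, and left the theory open. Consistent estimates are available in random matrix models (Ledoit and Péché, 2011), which do not cover general kernel features.

**Our contributions.** We determine the worst-case error of leave-one-out for KPCA, up to logarithms, for all $m$ and $k$. There is no assumption on the data space, the dimension, the eigenvalue decay or the eigengaps, and neither the algorithm nor the estimator is modified. We then show that KPCA has no stability that could explain this result, and that holding out more than one point destroys it.

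The proof gives each point a *depth*: the finest scale around the spectral cut-off at which it has appreciable mass. Adding a point can reshuffle many eigenvectors only at scales finer than its depth. So, of two typical points, at most one strongly affects the loss of the other. We show that this is enough to control the leave-one-out error.

**Outline.** Section 2 fixes notation and recalls earlier results. Section 3 states our theorems, and Section 4 proves them.

## 2. Notation and background

Let $\mu$ be a distribution on a data space $\mathcal Z$. Let $\kappa(z,z')=\langle\psi(z),\psi(z')\rangle$ be a kernel, with $\psi$ measurable into a separable real Hilbert space. Throughout, $\kappa(z,z)\le1$. We observe $S\sim\mu^m$ and identify each point with its feature vector $x=\psi(z)$. Put $\Sigma=\mathbb E[xx^\top]$ and $A(S)=\sum_{x\in S}xx^\top$. Eigenvalues $\lambda_j$ are listed in decreasing order.

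The letters $C,c$ denote positive absolute constants. We write $X\lesssim Y$ for $X\le C(\log m)^CY$.

**On kernel PCA.** Let $P_k(A)$ be the projector on the $k$ leading eigenvectors of $A$, or on the range of $A$ if its rank is below $k$. If $\lambda_k=\lambda_{k+1}>0$, we average over a uniformly random choice of directions in that eigenspace. The risk of KPCA is
$$R_k(S)=\mathbb E_{x\sim\mu}\,\ell_k(x,S),\qquad \ell_k(x,S)=\|x\|^2-\langle x,P_k(A(S))x\rangle .$$

**Definition 2.1.** The *leave-$p$-out estimate* $L_k^{(p)}(S)$ is the average of $\ell_k(x_i,S\setminus J)$ over all sets $J$ of $p$ observations and all $x_i\in J$. We write $L_k=L_k^{(1)}$.

These estimates are functions of the Gram matrix alone.

**Previous results.** We compare our work with the first statement below, and use the second in the proofs.

**Theorem 2.1** (Haddouche et al., 2020, Theorem 3.1). *Let $\mathcal Z$ be finite and let $\hat R_k$ be the training error. With probability at least $1-\delta$,*
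$$R_k\le\hat R_k+\sqrt{\frac{2\hat R_k\varepsilon}{m}}+\frac{2\varepsilon}m,\qquad \varepsilon=\log\binom{|\mathcal Z|+m-1}{m}+\log\frac{4\sqrt m}\delta .$$

**Lemma 2.2** (Rudi et al., 2013, Lemma 3.6 of the extended version). *For a sample of size $n>3$, with probability at least $1-\delta$,*
$$n\Sigma\preceq 2A(S)+C\log(n/\delta)\,I .$$

## 3. Main results

### 3.1. Leave-one-out is accurate in every projection dimension

Set
$$r(m,k)=\min\Big\{\sqrt{k/m},\ (km)^{-1/4}\Big\}\le m^{-1/3}.$$

**Theorem 3.1.** *For all $m\ge3$ and $1\le k\le m$,*
$$c\,r(m,k)\ \le\ \sup_{\mathcal Z,\kappa,\mu}\ \mathbb E\,|L_k(S)-R_k(S)|\ \le\ C(\log m)^C\,r(m,k).$$

The hardest dimension is $k\asymp m^{1/3}$. Beyond it the accuracy improves with $k$, and it reaches the parametric rate when $k\asymp m$.

**Remark 3.1.** Markov's inequality gives a two-sided empirical bound on $R_k(S)$, of width $\lesssim r(m,k)/\delta$ at confidence $1-\delta$. We do not prove exponential tails, and we have not optimised the logarithms. The lower bound concerns leave-one-out, not all estimators.

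**Comparison with Haddouche et al. (2020) and Shawe-Taylor et al. (2005).** Theorem 2.1 is vacuous when $|\mathcal Z|\ge m$, and the rate $\sqrt{k/m}$ does not vanish when $k\asymp m$. Theorem 3.1 removes both restrictions. Its branch $\sqrt{k/m}$ is a sanity-check bound in the sense of Kearns and Ron (1999). The substance is the other branch.

**Comparison with Good–Turing estimation.** For the kernel $\kappa(z,z')=\mathbf 1\{z=z'\}$, KPCA keeps the $k$ most frequent symbols, and $L_m$ is the missing mass estimate of Good (1953). Drukh and Mansour (2005) found an error term $j^{1/4}/\sqrt m$ for the mass of the symbols seen $j$ times. At $j=m/k$ this is $(km)^{-1/4}$. So general kernels, whose eigenvectors move with the data, cost only logarithms more.

The dimension may also be chosen after seeing the data. We do not claim that the following exponent is sharp.

**Corollary 3.1.** *For every kernel and distribution, $\mathbb E\max_{k\le m}|L_k-R_k|\lesssim m^{-1/6}$.*

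### 3.2. Holding out two points is already too many

**Theorem 3.2.** *For every large enough $m$ there are a finite data space, a kernel, a distribution and $k\le m$ such that*
$$\mathbb E\,|R_k(S)-R_k(S\setminus\{x_1\})|\ge c
\qquad\text{and}\qquad
\min_{2\le p<m}\mathbb E\,|L_k^{(p)}(S)-R_k(S)|\ge c .$$
*The second bound also holds for $K$-fold cross-validation with equal folds of size at least two.*

Leave-one-out only fits subspaces to $m-1$ points. In this example it nevertheless tracks the risk of the full fit, and not the average risk of the subspaces it fits.

**Comparison with Nachum et al. (2025).** These authors observe that a pathological algorithm can be unstable and still have accurate cross-validation. Theorems 3.1 and 3.2 show that this happens for a standard algorithm, with accuracy under every distribution. Our example uses extremely close eigenvalues. It limits what can be proved without assumptions, and does not describe typical data.

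## 4. Proofs

### 4.1. Framework and reductions

We write $A\pm b$ for $A\pm bb^\top$, and $B=A(S)$. For a function $h(a|A)$ of a point and a matrix, set
$$\bar h(A)=\int h(a|A)\,\mu(da),\qquad \hat h=\frac1m\sum_ih(x_i|B-x_i),\qquad \nabla_bh(a)=h(a|A+b)-h(a|A).$$
Let $f(a|A)=\langle a,P_k(A)a\rangle$ and $f^*=\sum_{j\le k}\lambda_j(\Sigma)$. The empirical mean of $\|x\|^2$ has mean error at most $m^{-1/2}\le r(m,k)$. It therefore suffices to bound $\mathbb E|\hat f-\bar f(B)|$.

**Small dimensions.** For a sample of size $n$ we have $\mathbb E\|A/n-\Sigma\|_{\rm HS}\le n^{-1/2}$. Both $\bar f(A)$ and $\operatorname{tr}(P_k(A)A)/n$ lie within $2\sqrt k\|A/n-\Sigma\|_{\rm HS}$ of $f^*$. Optimality of $P_k$ gives $f(a|A)\le f(a|A+a)$, so $\operatorname{tr}(P_k(B)B)/m-\hat f\ge0$. This difference has mean $O(\sqrt{k/m})$, because $\mathbb E\hat f=\mathbb E\bar f(B-x_1)$. Hence $\mathbb E|\hat f-\bar f(B)|\le C\sqrt{k/m}$.

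For the upper bound we may now assume that $m$ is large and $k\ge5m^{1/3}$.

**Finite support.** Replace $\mu$ by the empirical law of $m^4$ independent draws. An $m$-sample from that law repeats an index with probability at most $m^{-2}$, and is otherwise a sample from $\mu$. The mean change in $\bar f$ is at most $\sqrt k\,m^{-2}$. So we may assume that $\mu$ has finite support in $\mathbb R^{D}$, with $D=2m^4$.

**Simple spectra.** Let $T_0$ be uniform among positive semidefinite matrices of trace at most one. Almost surely, the finitely many matrices $\epsilon T_0+A(S')$ with $|S'|\le m$ have simple spectra. By orthogonal invariance, the loss averaged over $T_0$ converges to ours as $\epsilon\to0$, up to $k/(D-m)$.

By Jensen's inequality, we may thus add to every $A(S')$ a fixed $A_0\succeq0$ with $\operatorname{tr}A_0\le1$, and assume that all spectra are simple.

**Good matrices.** Call such a matrix $A$, built from $m-2$, $m-1$ or $m$ points, *good* if
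$$m\Sigma\preceq3A+C\log m\,I,\qquad|\bar f(A)-f^*|\le C\log m\sqrt{k/m}.\tag{4.1}$$
By Lemma 2.2 and the bounded differences inequality, this has probability at least $1-m^{-10}$ at each size.

The next identity is a discrete analogue of the Skorokhod isometry (Nualart, 2006).

**Lemma 4.1.** *Suppose $\bar h\equiv0$. Let $A$ be built from $m-2$ points, and let $a,b$ be two further independent points. Then*
$$\mathbb E\hat h^2=\tfrac1m\,\mathbb E\,h(a|A+b)^2+\tfrac{m-1}m\,\mathbb E[\nabla_bh(a)\,\nabla_ah(b)].$$

*Proof.* Each off-diagonal term of $\hat h^2$ has mean $\mathbb E[h(a|A+b)h(b|A+a)]$. The other three terms of $\nabla_bh(a)\nabla_ah(b)$ vanish on integrating over $a$ or over $b$. ∎

Sections 4.2 and 4.3 bound this product for $f$. Section 4.4 centres $f$ without spoiling the bound.

### 4.2. Elements from rank-one perturbation theory

Fix a good $A$ and a centre $\theta\in[0,4m/k]$. Let $a_j$ be the coordinates of $a$ in the eigenbasis of $A$. For $\eta>0$, put $G_\eta=(A-\theta-i\eta)^{-1}$ and $t_j=(\lambda_j-\theta)/\eta$. Define
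$$\nu_\eta(a)=\sum_j\frac{a_j^2}{1+t_j^2}=\eta\operatorname{Im}a^\top G_\eta a,\qquad q_\eta=\eta+\nu_\eta,\qquad f_\eta(a)=\sum_j\Big(\frac12+\frac{\arctan t_j}\pi\Big)a_j^2 .$$
Thus $\nu_\eta(a)$ is the mass of $a$ within about $\eta$ of $\theta$, and $f_\eta$ is a smoothed cut-off. Note that $\nu_\eta$ increases with $\eta$, that $\nu_\eta/\eta^2$ decreases, and that $|\partial_\theta\nu_\eta|\le\nu_\eta/\eta$. In this subsection the centre stays fixed when $b$ is added.

Let $\lambda_j'$ be the eigenvalues of $A+b$, and set
$$H_b(\eta)=1+b^\top G_\eta b=\prod_j\frac{\lambda'_j-\theta-i\eta}{\lambda_j-\theta-i\eta},\qquad\varphi_b(\eta)=\arg H_b(\eta)\in[0,\pi).$$
The phase $\varphi_b(\eta)$ is the total angle subtended at $\theta+i\eta$ by the intervals $[\lambda_j,\lambda_j']$. Their total length is at most one. Together with $|\partial_\eta H_b|\le\|G_\eta b\|^2$, this gives
$$\varphi_b(\eta)\le\frac1\eta,\qquad\Big|\frac{\partial\log|H_b|}{\partial\log\eta}\Big|\le\frac{\eta\|G_\eta b\|^2}{|H_b(\eta)|}=\sin\varphi_b(\eta).\tag{4.2}$$
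By the Sherman–Morrison formula, adding $b$ changes $G_\eta$ by $-G_\eta bb^\top G_\eta/H_b(\eta)$. So it changes $\eta\,a^\top G_\eta a$, and hence $\nu_\eta(a)$, by at most
$$d_\eta(a,b)=\eta\,|a^\top G_\eta b|^2/|H_b(\eta)| .$$

Let $\mathcal S$ be the set of scales $s=2^jm^{-2}\le2m^3$, $j\ge0$. Put $\tilde\varphi_b(s)=\varphi_b(s)$, except that $\tilde\varphi_b(m^{-2})=1$.

**Definition 4.1.** A function $u(a,b)\ge0$ is *sparse* if $u\lesssim m^{-1}+\sum_{s\in\mathcal S}u_s$, where for all $a,b$,
$$0\le u_s(a,b)\le\nu_s(a),\qquad\int u_s(a,b)\,\mu(da)\le\frac{\theta\tilde\varphi_b(s)+1}m .$$

Averages of sparse functions are sparse, and so are their multiples by powers of $\log m$. A sparse function satisfies $\int u(a,b)\,\mu(da)\lesssim1/k$.

**Lemma 4.2.** *Let $\eta\in(0,m^3]$ depend arbitrarily on $b$.*

*(a) The function $d_\eta(a,b)$ is sparse.*

*(b) The function $|\nabla_bf_\eta(a)|\,\mathbf 1\{q_\eta(b)\ge m^{-9}\}$ is sparse.*

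Differences of smoothed spectral projections can diverge as $\eta\to0$, as in Krein's example (see Pushnitski, 2015). Part (b) says that they stay controlled as long as $b$ has mass at scale $\eta$.

*Proof of (a).* Let $s_0$ be the least element of $\mathcal S$ with $s_0\ge\eta$. Let $\Pi_{s_0}$ be the spectral projector of $A$ on $|\lambda-\theta|\le s_0$. For $s>s_0$, let $\Pi_s$ be the projector on $s/2<|\lambda-\theta|\le s$. By Cauchy–Schwarz,
$$d_\eta(a,b)\le|\mathcal S|\sum_{s\ge s_0}\eta\,|a^\top\Pi_sG_\eta b|^2/|H_b(\eta)| .$$
Put $w_s=\eta\|\Pi_sG_\eta b\|^2/|H_b(\eta)|\le1$. The term of index $s$ is at most $\|\Pi_sa\|^2\le2\nu_s(a)$. By (4.1), its integral over $a$ is at most $Cw_s(\theta+s+\log m)/m$.

If $s>m^{-2}$, then $\|\Pi_sG_\eta b\|^2\le8\|G_sb\|^2$, and (4.2) gives $|H_b(s)|\le(s/\eta)|H_b(\eta)|$. Hence $w_s\le8\tilde\varphi_b(s)$, which is also true for $s=m^{-2}$. Since $s\tilde\varphi_b(s)\le1$, the claim follows.

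*Proof of (b).* From $\partial_\eta f_\eta(a)=-\pi^{-1}\operatorname{Re}a^\top G_\eta a$ we get
$$\nabla_bf_\eta(a)=-\frac1\pi\int_\eta^\infty\operatorname{Re}\frac{(a^\top G_sb)^2}{H_b(s)}\,ds .$$
Put $\omega=m^{-10}$. The range $s\ge m^3$ contributes at most $1/m$. The range $\omega^2\le s\le m^3$ contributes at most $\int d_s\,ds/s$, which is sparse by (a).

If $\eta<\omega^2$, there remains the range $[\eta,\omega^2]$, on which $\nu:=\nu_s(b)\ge\omega$. Set $y=-isG_sb=y_R+iy_I$ and $p=-isH_b(s)$, so that $\operatorname{Re}p=\|y\|^2=\nu$. This range contributes $a^\top\Delta a/\pi$, where
$$\Delta=\int\operatorname{Im}\frac{yy^\top}p\,\frac{ds}s=\int\Big[\operatorname{Im}(1/p)\operatorname{Re}(yy^\top)+\operatorname{Re}(1/p)\,(y_Ry_I^\top+y_Iy_R^\top)\Big]\frac{ds}s .$$
We claim that the trace norm satisfies $\|\Delta\|_1\lesssim1$. With $\vartheta_j=\arctan(s/|\lambda_j-\theta|)$,
$$(y_R)_j=b_j\sin^2\vartheta_j,\qquad|(y_I)_j|\frac{ds}s=|b_j|\,d\vartheta_j,\qquad|\operatorname{Im}p|\frac{ds}s\le ds+\sum_jb_j^2\,d\vartheta_j .$$
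Cut the range into $O(\log m)$ intervals $J$ on which $\nu_J\le\nu\le2\nu_J$, with $\nu_J\ge\omega$. Fix one, with right endpoint $s_J$.

The first term in the bracket has trace norm at most $\min\{1,|\operatorname{Im}p|/\nu_J\}$. The part $s\ge\omega s_J$ contributes at most $\log(1/\omega)$. On the rest of $J$,
$$\int|\operatorname{Im}p|\frac{ds}s\le\omega+\sum_jb_j^2\arctan\frac{\omega s_J}{|\lambda_j-\theta|}\le2\omega+\pi\nu_{s_J}(b)\le C\nu_J .$$

For the second term we use a Rademacher–Menshov decomposition. On $[0,\pi/2]$, the increment of $\sin^2$ over an interval of length $l$ is at least $(2l/\pi)^2$. Therefore, on any subinterval of $J$ over which $\nu$ increases by $\delta$,
$$\Big\|\int\operatorname{Re}(1/p)\,y_I\,\frac{ds}s\Big\|\le\frac{\pi\sqrt\delta}{2\nu_J},\qquad\|y_R(s)-y_R(s')\|\le\sqrt\delta .$$
Bisect $J$ repeatedly into pieces with equal increments of $\nu$. Let $y_R^{(n)}$ be $y_R$ frozen at the left endpoint of each piece of generation $n$.

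The vector $y_R^{(n)}-y_R^{(n-1)}$ is constant on each of the $2^n$ pieces. Each piece therefore contributes at most $C2^{-n}$ to the trace norm, and each generation at most $C$. The constant vector $y_R^{(0)}$ also contributes at most $C$. Since $\int\|y_I\|\,ds/s\le2\sqrt D$, the remainder $y_R-y_R^{(n)}$ contributes at most $C\sqrt{2^{-n}D/\omega}$. Taking $n=\lceil C\log m\rceil$ proves the claim.

Finally, let $\Pi$ be the projector on $|\lambda-\theta|\le m^{-2}$. Then $\|(I-\Pi)y\|\le m^2s$, so $\|\Delta-\Pi\Delta\Pi\|\le2m^2\omega$. Moreover $|a^\top\Pi\Delta\Pi a|\lesssim\nu_{m^{-2}}(a)$. Its integral is at most $\|\Delta\|_1\|\Pi\Sigma\Pi\|\lesssim(\theta+1)/m$, so it is sparse. ∎

Unless stated otherwise, the centre is from now on $\theta=\theta(A)=(\lambda_k+\lambda_{k+1})/2$. Put $g=\lambda_k-\lambda_{k+1}>0$. The **depth** $\eta(b)\in(0,m^{-2}]$ of a point $b$ is the solution of $q_{\eta(b)}(b)=m^{-2}$.

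**Lemma 4.3** (one-way influence). *There is a sparse $u$ with $|\nabla_bf(a)|\le C\nu_{\eta(b)}(a)+u(a,b)$.*

*Proof.* Let $f_0=\lim_{\eta\to0}f_\eta$. Since $|\arctan(1/t)-t/(1+t^2)|\le C/(1+t^2)$,
$$f_0-f_\eta=\tfrac\eta\pi\operatorname{Re}a^\top G_\eta a+O(\nu_\eta(a)),$$
both for $A$ and for $A+b$. Hence $|\nabla_bf_0|\le|\nabla_bf_\eta|+Cd_\eta+C\nu_\eta(a)$. Take $\eta=\eta(b)$ and apply Lemma 4.2.

It remains to compare $f$ with $f_0$. They agree at $A$. By interlacing, at $A+b$ they differ by at most $e=\langle v,a\rangle^2\,\mathbf 1\{\lambda'_{k+1}\ge\theta\}$, where $v$ is the eigenvector for $\lambda'_{k+1}$. We have $e\le2\nu_g(a|A+b)$, so
$$e\le\min\{e,2\nu_g(a)\}+2d_g(a,b).$$
Let $s$ be the least element of $\mathcal S$ with $s\ge g$. If $e\neq0$, then $[\lambda_{k+1},\lambda'_{k+1}]\supset[\theta-g/2,\theta]$, so $\tilde\varphi_b(s)\ge c$. Also $\int e\,d\mu\lesssim(\theta+1)/m$ by (4.1), because $\lambda'_{k+1}\le2\theta$. So the minimum is sparse. ∎

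### 4.3. Mutual influence is small

Put $\Gamma_b=\max_{s\in\mathcal S}\nu_s(b)\tilde\varphi_b(s)$. The next bound plays the role of the estimate of Wegner (1981) for random operators. We derive it from the generalisation gap of a regularised PCA.

**Lemma 4.4.** *If $A$ is built from $m-2$ points and $b$ is independent, then $\mathbb E[\theta\,\Gamma_b]\lesssim\sqrt{m/k}$.*

*Proof. Step 1: small scales.* For $\eta\le g$ we have $\varphi_b(\eta)\le C\varphi_b(g)$. Indeed, if $\lambda'_{k+1}>\theta-g/4$, then $\varphi_b(g)\ge c$. Otherwise all the intervals $[\lambda_j,\lambda_j']$ are at distance at least $g/4$ from $\theta$, and we compare Poisson kernels.

Next, either $\varphi_b(\eta)\ge1/2$ for some $\eta\in[m^{-2},1]$, or (4.2) gives
$$\nu_{m^{-2}}(b)\le m^{-2}|H_b(m^{-2})|\le m^{-1}|H_b(1)|\le2/m .$$
Therefore $\Gamma_b\le2/m+C\sup\nu_\eta(b)\varphi_b(\eta)$, where the supremum is over $\max\{g,m^{-2}\}\le\eta\le2m^3$.

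*Step 2: adding $b$ gradually.* Fix such an $\eta$ and $b\ne0$. Let $A_\tau=A+\tau bb^\top$ and $F=b^\top G_\eta b$. With the centre fixed, the mass of $b$ for $A_\tau$ is $\nu(\tau)=\nu(0)/|1+\tau F|^2$. The phase $\varphi(\tau)=\arg(1+\tau F)$ satisfies $\varphi'=\nu/\eta$.

Define $\tau_0$ by $\varphi(\tau_0)=\varphi(1)/5$, and let $\alpha=\arg F\ge\varphi(1)$. For $\tau\le\tau_0$ we have $|1+\tau F|=\sin\alpha/\sin(\alpha-\varphi(\tau))\le5/4$. Hence
$$\nu_\eta(b)\varphi_b(\eta)\le10\int_0^{\tau_0}\frac{\nu(\tau)^2}\eta\,d\tau\le C\sum_s\int_0^{\tau_0}\frac{\|b_s(\tau)\|^4}s\,d\tau.\tag{4.3}$$
Here $s=2^jm^{-2}$ ranges over $[2\eta,8m^3]$, and $b_s(\tau)$ is the component of $b$ in the spectral subspace of $A_\tau$ for $[\theta-s,\theta+s]$.

For $\tau\le\tau_0$ this interval contains $\lambda_{k+1}(A_\tau)$, by interlacing. It also contains $\lambda_k(A_\tau)$, since otherwise $\varphi(\tau)\ge\arctan2-\arctan\frac12>\pi/5$.

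*Step 3: regularised PCA.* Let $P(X)$ be the Hilbert–Schmidt projection of $X/w$ on $\{0\preceq P\preceq I,\ \operatorname{tr}P=T\}$. It equals $\rho((X-\xi)/w)$, where $\rho$ clips to $[0,1]$ and $\xi$ is chosen to give trace $T$ (Vu et al., 2013). Put $\gamma_{w,T}(\tau)=b^\top P(A_\tau)b$. Projections on convex sets are firmly nonexpansive, so almost everywhere
$$w\|\partial_\tau P\|_{\rm HS}^2\le\gamma'_{w,T}\le1/w .$$

Let $v_T$ be the maximum of $\operatorname{tr}(P\Sigma)$ over the same set. Exchangeability gives $\mathbb E\gamma_{w,T}(1)\le v_T+C\sqrt{T/m}$. Since $P(A)$ maximises $\operatorname{tr}(PA)-\frac w2\|P\|^2_{\rm HS}$, we have $\mathbb E\gamma_{w,T}(0)\ge v_T-C\sqrt{T/m}-wT/m$. As $\min\{wT/m,1/w\}\le\sqrt{T/m}$,
$$\mathbb E[\gamma_{w,T}(1)-\gamma_{w,T}(0)]\le C\sqrt{T/m}.\tag{4.4}$$

Let $V$ be the spectral subspace of $A_\tau$ for $(\xi,\xi+w)$, and suppose $\dim V\ge2$. Then $\xi$ is continuous at $\tau$. So for $\tau'$ near $\tau$, the symmetric matrix $A_{\tau'}-\xi(\tau')-wP(A_{\tau'})$ vanishes on a subspace within $O(|\tau'-\tau|)$ of $V$. Its compression to $V$ is thus $O(|\tau'-\tau|^2)$.

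It follows that $w\,\partial_\tau P$ compresses to $b_Vb_V^\top$ plus a multiple of the identity, where $b_V$ is the component of $b$ in $V$. Hence
$$\gamma'_{w,T}\ge\|b_V\|^4/(2w).\tag{4.5}$$

*Step 4: choosing the trace.* Fix $s$ and $\tau\le\tau_0$. Take $w=8s$ and let $\xi$ range over $[\theta-6s,\theta-2s]$. Then $(\xi,\xi+w)$ always contains $[\theta-s,\theta+s]$.

Let $\rho_j=\rho((\lambda_j(A_\tau)-\xi)/w)$, and let $\delta_j$ be its oscillation over this range of $\xi$. For $j\le k$, either $\delta_j=1/2$ or $\rho_j$ reaches $1$, so $1-\rho_j\le2\delta_j$. Likewise $\rho_j\le2\delta_j$ for $j>k$. Also $\delta_k=\delta_{k+1}=1/2$.

So $\sum_j\rho_j-k$ sweeps an interval of length $\Lambda=\sum_j\delta_j\ge1$ inside $[-2\Lambda,2\Lambda]$. Such an interval contains $0$ or some $\pm2^j$ with $j\ge0$. Since $\rho_j\ge1/8$ for $j\le k$, some $\xi$ gives a trace in
$$\mathcal T=\{k,\ k\pm2^j:j\ge0\}\cap[k/8,D).$$
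At least $T$ eigenvalues then exceed $\theta-6s$, so $\theta\le6s+m/T$. By (4.5), for almost every $\tau\le\tau_0$,
$$\theta\,\|b_s(\tau)\|^4/s\le6+16\sum_{T\in\mathcal T}\frac mT\,\gamma'_{8s,T}(\tau).$$
Insert this in (4.3), and extend the integral to $[0,1]$ and the sum to all $s=2^jm^{-2}\le8m^3$. The resulting bound does not depend on $\eta$. By (4.4), its mean is at most $C\log^2m\,\sqrt{m/k}$. ∎

**Proposition 4.5.** *For each good $A$, let $X(a,b)=q_{\eta(b)}(a)+u(a,b)$ with $u$ sparse. Then*
$$\mathbb E\big[X(a,b)X(b,a)\,\mathbf 1\{A\text{ good}\}\big]\lesssim(km)^{-1/2}.$$

*Proof.* If $\eta(b)\le\eta(a)$, then $q_{\eta(b)}(a)\le m^{-2}$. By symmetry, $q_{\eta(b)}(a)\,q_{\eta(a)}(b)\le2m^{-2}$ always.

Next, $q_{\eta(a)}(b)\le m^{-2}+\nu_s(b)$ for every $s\in\mathcal S$, and $u_{s'}(b,a)\le\nu_s(b)$ for $s'\le s$. So every other product is $\lesssim m^{-1}+u_s(a,b)\nu_s(b)$ for some $s$, possibly after exchanging $a$ and $b$. Its integral over $a$ is $\lesssim(\theta\Gamma_b+1)/m$. Apply Lemma 4.4. ∎

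### 4.4. Centring the loss

We cannot apply Lemma 4.1 directly to $f-\bar f$, because $\bar f$ is unstable and subtracting it would make influence mutual. Instead we split $\bar f$ into pieces, and charge each piece to points that barely change it.

Choose $\sigma$ with $1/k\le\sigma\lesssim1/k$ such that the following hold for every good matrix:

- $\int d_\eta(a,b)\,\mu(da)\le\sigma$ for all $b$, all $\eta\le m^3$ and all centres in $[0,4m/k]$;
- $v^\top\Sigma v\le\sigma$ for every unit eigenvector $v$ with eigenvalue at most $4m/k$.

Let $W_*$ be the largest power of two not exceeding $k^{3/2}m^{-1/2}/10$. Below, $W$ ranges over $1,2,4,\dots,W_*$.

For $1\le i\le4W_*$, put $I_i(A)=[\lambda_{k+i},\lambda_{k-i}]\subset[0,4m/k]$. Let $\eta_i(A)\le m^3$ be the least $\eta$ such that
$$\eta\ge m|I_i(A)|\qquad\text{and}\qquad\bar q_\eta(A)\ge2i\sigma ,$$
where each matrix uses its own centre.

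Suppose that good matrices $A,A'$ differ by adding or deleting one point. Interlacing gives $I_i(A')\subset I_{i+1}(A)$. At $\eta=\eta_{i+1}(A)$ the two centres differ by at most $\eta/m$, so $|\bar q_\eta(A')-\bar q_\eta(A)|\le\sigma+1/m\le2\sigma$. Hence
$$\eta_i(A')\le\eta_{i+1}(A).\tag{4.6}$$

Define probability densities with respect to $\mu$ by
$$\chi_W(a|A)=\frac1W\sum_{i=2W}^{3W-1}\frac{q_{\eta_i}(a)}{\bar q_{\eta_i}} .$$
Let $\chi_W^*(a)$ be the supremum plus the total variation of $\eta\mapsto q_\eta(a)/\bar q_\eta$ on $[\eta_{2W-1},\eta_{3W}]$. Since $|d(q/\bar q)|\le dq/\bar q+q\,d\bar q/\bar q^2$,
$$\int\chi_W^*\,d\mu\lesssim1,\qquad W\sigma\chi_W^*(a)\le2q_{\eta_{3W}}(a).\tag{4.7}$$

Let $A$ and $A+b$ be good, and put $\eta_i'=\eta_i(A+b)$. By (4.6), $\eta_i'\in[\eta_{i-1},\eta_{i+1}]$. So replacing each $\eta_i$ by $\eta_i'$, with the matrix $A$ fixed, changes $\chi_W$ by at most $2\chi^*_W/W$.

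Now pass from $A$ to $A+b$ at the scale $\eta_i'$. The centre moves by at most $\eta_i'/m$. So the numerator $q$ changes by at most $2d_{\eta_i'}(a,b)+2q/m$. The denominator is at least $2W\sigma$ before and after, and changes by at most $2\sigma$. Altogether,
$$W\sigma\,|\nabla_b\chi_W(a)|\le C\sigma\chi_W^*(a)+\frac CW\sum_id_{\eta_i'}(a,b).\tag{4.8}$$
The last term is sparse by Lemma 4.2(a).

Call $b$ **$W$-neutral** for $A$ if $\eta(b)\le\eta_{3W}(A)$. If $b$ is not $W$-neutral, (4.7) gives
$$W\sigma\chi_W^*(a)\le2q_{\eta(b)}(a)\ \text{ for all }a,\qquad W\sigma\chi_W^*(b)\le2m^{-2}.\tag{4.9}$$
Let $\mathcal G_W$ be the graph on good matrices that joins $A$ to $A+b$ when $b$ is $W$-neutral for $A$. Note that $\mathcal G_W\subset\mathcal G_{2W}$ for $W<W_*$.

**Lemma 4.6.** *If $A$ and $A'$ are at distance at most $W$ in $\mathcal G_W$, then*
$$\int|f(a|A)-f(a|A')|\,\mu(da)\lesssim W\sigma .$$

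*Proof.* Let $I=I_{4W}(A)$, with midpoint $\theta^*$, and let $\eta^*=\eta_{4W}(A)\ge m|I|$. Let $f^\circ$ be the smoothed cut-off with the fixed centre $\theta^*$ and the fixed scale $\eta^*m^{-3}$.

Every vertex $X$ of the path has $\theta(X)\in I$ and, by (4.6), $\eta_{3W}(X)\le\eta^*$. So on each edge $\{X,X+b\}$ we have $q_{\eta^*}(b|X)\ge m^{-2}$. At the centre and scale of $f^\circ$, this quantity is still at least $m^{-9}$. By Lemma 4.2(b), $f^\circ$ changes by $\lesssim\sigma$ in $L^1(\mu)$ along each edge.

It remains to compare $f$ and $f^\circ$ at $X\in\{A,A'\}$. Their spectral weights differ by at most $1/m$ outside $I\cup J$, where $J=\{|\lambda-\theta^*|\le\eta^*m^{-2}\}$. By interlacing, $I$ contains at most $9W+1$ eigenvalues of $X$, and each contributes at most $\sigma$.

If $\eta^*=m|I|$, then $J\subset I$ and we are done. Otherwise $\bar q_{\eta^*}(A)=8W\sigma$. Keeping the centre $\theta(A)$ along the path gives $\bar\nu_{\eta^*}(X)\le9W\sigma$. The weights defining this quantity are at least $1/2$ on $J$, so $J$ contributes at most $18W\sigma$. ∎

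Cutting longer paths into pieces, we find $\sigma'\lesssim\sigma$ such that
$$|\bar f(A)-\bar f(A')|\le\sigma'\big(W+\operatorname{dist}_{\mathcal G_W}(A,A')\big)$$
for all good $A,A'$. Set $F_1=\bar f$ and $F_{2W_*}=f^*$. For $2\le W\le W_*$, take the Lipschitz envelope
$$F_W(A)=\min_{A'}\big\{\bar f(A')+\sigma'\operatorname{dist}_{\mathcal G_W}(A,A')\big\},$$
which lies within $\sigma'W$ of $\bar f$. Put $\beta_W=F_W-F_{2W}$. Using (4.1) for $W=W_*$, we obtain
$$\sum_W\beta_W=\bar f-f^*,\qquad|\beta_W|\lesssim W\sigma,\qquad|\nabla_b\beta_W|\lesssim\sigma\ \text{ on edges of }\mathcal G_W.\tag{4.10}$$

### 4.5. Proof of Theorem 3.1 and Corollary 3.1

**Upper bound.** On good matrices define
$$h_0=f-f^*-\sum_W\beta_W\chi_W,\qquad h_W=W\sigma(\chi_W-1),$$
and set these functions to zero on other matrices. Let $h$ be any one of them. Then $\bar h\equiv0$. Also $|h|\lesssim1$, because $\chi_W\le1+1/(W\sigma)$.

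Suppose that $A$, $A+a$ and $A+b$ are good; the complement has negligible probability. Lemma 4.3 and (4.8)–(4.10) give
$$|\nabla_bh(a)|\lesssim X(a,b)+Y(a),\qquad Y=\sigma\sum_W\chi_W^*,$$
with $X$ as in Proposition 4.5. Here the term $|\nabla_b\beta_W|\chi_W(a)$ is bounded by (4.10) if $b$ is $W$-neutral, and by (4.9) otherwise. Consequently
$$|\nabla_bh(a)\nabla_ah(b)|\lesssim X(a,b)X(b,a)+Y(a)|\nabla_ah(b)|+Y(b)|\nabla_bh(a)| .$$

Consider the term $\sigma\chi_W^*(a)|\nabla_ah(b)|$. If $a$ is not $W$-neutral, it is $\lesssim m^{-2}$ by (4.9). If $a$ is $W$-neutral, Lemma 4.6 and (4.10) give $\int|\nabla_ah(b)|\,\mu(db)\lesssim W_*\sigma$. By (4.7), the mean of this term is therefore $\lesssim W_*\sigma^2\lesssim(km)^{-1/2}$.

Lemma 4.1 and Proposition 4.5 now yield $\mathbb E\hat h^2\lesssim(km)^{-1/2}$.

When $B$ and all the $B-x_i$ are good,
$$\hat f-\bar f(B)=\hat h_0+\sum_W\frac{\beta_W(B)}{W\sigma}\,\hat h_W+\sum_W\frac1m\sum_i\big(\beta_W(B-x_i)-\beta_W(B)\big)\,\chi_W(x_i|B-x_i).$$
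The first two terms have mean absolute value $\lesssim(km)^{-1/4}$. By (4.9) and (4.10), each summand of the last term is $\lesssim\sigma\chi_W+m^{-2}$ in absolute value. Its mean is thus $\lesssim1/k\le(km)^{-1/4}$. This proves the upper bound.

**Lower bound.** If $k=1$ or $m/k$ is bounded, then $r(m,k)\le Cm^{-1/2}$. Let $x=0$ with probability $1/2$, and otherwise let $x$ be uniform on $N$ orthonormal vectors. As $N\to\infty$, $R_k\to1/2$ and $mL_k$ becomes binomial with parameters $(m,1/2)$. This gives the claim.

Now let $k\ge2$ and let $n=m/(2k)$ be large. Take $2k$ equiprobable orthogonal vectors of squared norms $1-\epsilon a$, for $a=1,\dots,2k$, and let $\epsilon\to0$. KPCA ranks these atoms by their counts $N_a$, with ties broken by index.

Let $\mathcal A$ be the selected set and $a^*$ the next atom in the ranking. Put $t=N_{a^*}$ and $t_a=t+\mathbf 1\{a>a^*\}$. When $t\ge1$,
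$$R_k=\tfrac12,\qquad m(1-L_k)=\sum_{a\in\mathcal A}N_a-\sum_{a\in\mathcal A}t_a\mathbf 1\{N_a=t_a\}.$$
Group $\mathcal A$ into $\lfloor k/2\rfloor$ pairs by index. The *slack* of a pair is $N_a+N_{a'}-t_a-t_{a'}$. Call the pair *useful* if its slack lies in $[2,22\sqrt n]$.

By Markov's inequality, with probability at least $1/2$ both of the following hold:

- $\sum_a(N_a-n)^2\le8kn$;
- at most $Ck^2/\sqrt n$ pairs of distinct atoms have counts within $2$ of each other.

The first gives $|t-n|\le3\sqrt n$, and leaves at most $k/8$ counts above $n+8\sqrt n$. The second leaves at most $Ckn^{-1/4}$ atoms of $\mathcal A$ with count in $[t,t+2]$. So at least $k/8$ pairs are useful.

Condition on $\mathcal A$, on the counts outside $\mathcal A$, and on the total of each pair. This determines $t$ and the slacks. The pairs are then independent, with weights $1/(N_a!\,N_{a'}!)$ on the splits that satisfy $N_a\ge t_a$ and $N_{a'}\ge t_{a'}$.

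Suppose $|t-n|\le3\sqrt n$ and at least $k/8$ pairs are useful. Within a useful pair, the weights are comparable up to a constant. So an extreme split occurs with probability between $c/\sqrt n$ and $1-c$. Thus $kL_k$ is a constant plus a sum of independent $[0,1]$-valued variables, with variance $v\ge ck/\sqrt n$.

The fourth central moment of this sum is at most $3v^2+v$. By Hölder's inequality, its mean distance from any constant is at least $c\min\{v,\sqrt v\}$. Dividing by $k$ gives $c\,r(m,k)$. ∎

**Proof of Corollary 3.1.** Take the grid $k_1=1$, $k_{j+1}=\min\{m,\,k_j+\lceil\delta k_j\rceil\}$, which has $\lesssim1/\delta$ points. By Lemma 2.2, with probability at least $1-m^{-10}$ we have $R_k-R_{k+1}\lesssim1/k$ for all $k$. So $R_k$ varies by $\lesssim\delta$ across each grid step of length at least two. Both $L_k$ and $R_k$ are monotone in $k$. Hence the mean maximal error is $\lesssim\delta+m^{-1/3}/\delta$. Choose $\delta=m^{-1/6}$. ∎

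### 4.6. Proof of Theorem 3.2

We build a kernel for which the risk depends on a parity of the sample.

**The construction.** Let $\mathcal Z=\{1,\dots,3m\}$. The first $m$ atoms are *control* atoms, each of probability $1/(4m)$. The others are *payload* atoms. They are alternately *light*, of probability $1/(4m)$, and *heavy*, of probability $1/(2m)$. Put $c_a=3^a$ for heavy atoms and $c_a=-3^a$ for light ones.

For small $\xi>0$, let $\xi_a=a\xi$. Define a symmetric matrix $M$ by
$$M_{ab}=\begin{cases}-1/(1+\xi_a\xi_b)&a,b\text{ control},\\ 1/(1-\xi_a)&a\text{ control},\ b\text{ payload},\\ \mathbf 1\{a=b\}/c_a&a,b\text{ payload}.\end{cases}$$
Let $T$ be the set of atoms observed exactly once. Let $\pi(S)\in\{0,1\}$ be the parity of the number of control atoms in $T$. We compute the signs of the pivots of Gaussian elimination on the submatrix $M_T$.

With $v_a=(1,\xi_a,\xi_a^2,\dots)$, the control block is the Gram matrix of the $v_a$ for the form $\operatorname{diag}(-1,1,-1,\dots)$. Also, $1/(1-\xi_a)$ is the sum of the entries of $v_a$. Divided differences give a triangular change of basis. It turns any $j$ of these vectors into vectors that converge in $\ell^1$ to the first $j$ coordinate vectors as $\xi\to0$.

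So for small $\xi$ the control pivots alternate in sign. Eliminating them leaves $\operatorname{diag}(1/c_a)+\tau\mathbf 1\mathbf 1^\top$, where $\tau$ tends to the finite sum $1-1+1-\cdots=\pi(S)$. The pivot of a payload atom $b\in T$ is then
$$\frac1{c_b}\cdot\frac{1+\tau\sum_{a\le b}c_a}{1+\tau\sum_{a<b}c_a},$$
with sums over payload atoms of $T$. Fix $\xi$ so small that, for every $T$:

- if $\pi(S)=0$, this pivot is positive exactly when $b$ is heavy;
- if $\pi(S)=1$, it is positive exactly when the preceding payload atom of $T$ is heavy or does not exist.

Let $E=\operatorname{diag}(\delta^a)$, and take the kernel matrix $\kappa=(I+\epsilon EME)/(1+\epsilon\|M\|)$, with features $\kappa^{1/2}e_a$. Then $A(S)=\kappa^{1/2}\operatorname{diag}(N_a)\kappa^{1/2}$ and $\|\Sigma\|\le1/m$.

As $\epsilon\to0$, the eigenvalues of $A(S)$ cluster at the counts. Within the cluster at $1$, the eigenvectors tend to those of $(EME)_T$, in the same order. As $\delta\to0$, the latter tend to the $e_a$, with eigenvalues asymptotic to $\delta^{2a}$ times the pivots. This follows because the leading principal minor dominates each exterior power.

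Let $\mathcal A(S)$ consist of the atoms seen at least twice and the atoms of $T$ with positive pivot. Choose $\delta$, and then $\epsilon$, small enough. For every sample of size at most $m$, KPCA with $|\mathcal A(S)|$ components then has risk $1-\mu(\mathcal A(S))+O(1/m)$.

**The risk.** Let $K(S)$ count the atoms seen at least twice, the heavy atoms of $T$, and half the control atoms of $T$. Let $Q(S)$ be the same count with each atom weighted by $m$ times its probability. Let $Y(S)$ count the heavy atoms of $T$ whose payload predecessor in $T$ is light. Then
$$|\mathcal A(S)|=K+O(1),\qquad m\,\mu(\mathcal A(S))=Q-\tfrac14\pi(S)\,Y+O(1).$$
Each of $K,Q,Y$ changes by $O(1)$ when an observation is added or removed, so each has variance $O(m)$. Also $\mathbb EY\ge cm$, because two adjacent atoms both lie in $T$ with probability at least $c$.

Take $k=\lceil\mathbb EK\rceil\le(1-c)m$. Changing the dimension by one changes the risk by at most $\|\Sigma\|\le1/m$. So, in $L^1$,
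$$R_k(S)=r_0+\Delta\,\pi(S)+O(m^{-1/2}),\qquad\Delta=\mathbb EY/(4m)\ge c,\tag{4.11}$$
with $r_0$ deterministic. The same formula holds after removing a bounded number of observations.

Given any $m$ or fewer observations, a new one changes $\pi$ exactly when it hits a control atom seen at most once. This has probability in $[1/8,1/4]$. With (4.11), the first claim of the theorem follows.

**Bounded $p$.** The estimate $L_k^{(p)}(S)$ is the average of $L_k(S\setminus J)$ over $|J|=p-1$. For bounded $p\ge2$, Theorem 3.1 and (4.11) give, in $L^1$,
$$L_k^{(p)}(S)-R_k(S)=\Delta\operatorname*{avg}_J\big[\pi(S\setminus J)-\pi(S)\big]+o(1).$$
The nonzero differences in this average all have the same sign. Each difference is nonzero with probability at least $1/8$, as we see by conditioning on everything except one point of $J$. So the mean error is at least $\Delta/8-o(1)$.

**Large $p$.** Here we use that averaging over subsamples creates stability (compare Soloff et al., 2024). Let $S'$ be $S$ with one observation resampled. The estimate $L_k^{(p)}$ is a U-statistic with a $[0,1]$-valued kernel of degree $m-p+1$.

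The variance of its $j$-th Hoeffding component equals that of the kernel's $j$-th component times $\binom{m-p+1}j/\binom mj\le e^{-j(p-1)/m}$. Hence
$$\mathbb E\big(L_k^{(p)}(S)-L_k^{(p)}(S')\big)^2\le2\max_j\frac jm\,e^{-j(p-1)/m}\le\frac1{p-1}.$$
On the other hand, $\pi(S)\ne\pi(S')$ with probability at least $1/5$. By (4.11) and the triangle inequality,
$$2\,\mathbb E|L_k^{(p)}-R_k|\ge\Delta/5-(p-1)^{-1/2}-o(1).$$
This is at least $c$ once $p$ exceeds an absolute constant.

Finally, averaging a $K$-fold estimate over all orderings of the sample gives $L_k^{(m/K)}$. Since $R_k$ does not depend on the ordering, Jensen's inequality gives the last claim. ∎
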